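# How Unstable Is Competitive Search with Results Diversification?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinman, Madmon, Tennenholtz and Kurland showed, by two three-publisher examples, that ranking competitions under the diversification methods xQuAD and xMMR may have no pure Nash equilibrium. We study how far these examples can be strengthened in the same model, with squared Euclidean similarity and lexicographic tie-breaking. We measure instability by the additive gain that some publisher can obtain by deviating, whichever corpus is published.

Let $n$ be the number of publishers and fix the relevance weight $\lambda\in(0,1)$. Under xQuAD, the worst-case instability is $\Theta(n^{-2})$. For a fixed aspect distribution whose farthest aspect from the mean is unique, has positive probability and lies at normalized distance $R>0$, the instability is $\Theta(R^{4n/3})$. Under xMMR, the worst case over distributions and dimensions is $\Omega(1/n)$ for every $\lambda$, and $\Theta(1/n)$ for $\lambda\ge0.7$. For $\lambda\le0.01$ it does not tend to zero, even for one fixed distribution with two aspects.

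## 1 Introduction

In competitive search [7], publishers edit their documents to obtain better ranks, so the ranking function shapes the corpus. Reinman et al. [10] asked whether the corpus can be stable when the ranking function diversifies its results. For each of xQuAD [11] and xMMR [12], they exhibited a three-publisher game with no equilibrium. They then designed other ranking functions that guarantee one.

These examples leave the size of the problem open. An edit takes effort, so a corpus in which every edit brings a negligible gain is stable for practical purposes. It is also unclear what happens when many publishers compete. Each new publisher is another potential deviator. However, a publisher who copies a successful document also restrains its author, since the copy inherits the position if the author moves.

We give matching upper and lower bounds on the smallest achievable incentive to deviate. Under xQuAD, copying is very effective. For every fixed aspect distribution, the incentive can be made exponentially small in $n$ by letting a third of the publishers copy. The resulting exponent is optimal when the aspect farthest from the mean is unique and has positive probability. If the distribution may depend on $n$, the worst case is of order $n^{-2}$.

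Under xMMR, copying achieves less. For every relevance weight there are games, of dimension proportional to $n$, in which some publisher can always gain $\Omega(1/n)$. This is a constant fraction of the average publisher's utility, and the bound is tight for weights of at least $0.7$. For weights of at most $0.01$, we give a two-aspect example in which a constant gain remains available for all large $n$.

**Paper organization.** Section 2 discusses earlier work. Sections 3 and 4 define the model and the measure of instability. Section 5 presents the results, and Section 6 lists open questions. Appendix A contains the remaining proofs, and Appendix B analyzes the two-aspect example.

## 2 Related Work

The closest work is that of Reinman et al. [10], whose model we use unchanged. They proved that an equilibrium exists under xQuAD for symmetric aspect distributions, and under xMMR for two publishers. Their non-existence results (Observation 1 and Example 1) concern three publishers and $\lambda=1/2$, and give no bound on the gain from deviating. Mordo et al. [8] studied novelty-based diversification with a different solution concept, and rewarded only the two highest positions.

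Approximate equilibria have been studied in spatial competition. Fournier [3] constructed them for many players on networks, and Bhaskar and Pyne [1] gave nearly tight additive bounds of order $1/n$ on the line. Frongillo et al. [4] obtained exact equilibria in large position-optimization games. In these models each consumer rewards the closest player. Here there is a single ranked list, and removing one document can reorder everything below it.

The idea that a co-located rival holds a player in place is classical: it appears in the paired firms of Eaton and Lipsey [2]. Undercutting a rival goes back to Hotelling [5]. In competitive search, Nachimovsky and Tennenholtz [9] obtained stability by adding documents to the corpus. Our copies belong to strategic publishers, and their own incentives determine the rates. The lower bound for xMMR uses Sylvester's Hadamard matrices [6].

## 3 Diversity-Based Ranking Model

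**Documents and aspects.** Documents and query aspects are points of $X=[0,1]^k$. We write $|x|=\|x\|_2/\sqrt k$ and scale the inner product accordingly, so $X$ has diameter $1$. The similarity of document $x$ to aspect $a$ is
$$s(x,a)=1-|x-a|^2.$$
It is concave and $2$-Lipschitz in $x$. Expectations are over an aspect $a$ drawn from a distribution $P$ on $X$.

Unless stated otherwise, we translate $X$ so that the mean of $P$ is $0$. Then $\mathbb E\,s(x,a)=1-\mathbb E|a|^2-|x|^2$, and $\mathbb E|a|^2\le1/4$.

**Ranking functions.** Given the list $L$ of documents already ranked, the ranker appends the remaining document with the highest score $F(x\mid L)$. Ties go to the publisher with the lowest index. That publisher earns the utility $U(x\mid L)$.

The score gives weight $\lambda\in(0,1)$ to relevance and $1-\lambda$ to diversity. We divide it by $1-\lambda$ and put $\theta=\lambda/(1-\lambda)$.

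**Definition 1 (xQuAD game).** With $\pi_L(a)=\prod_{z\in L}(1-s(z,a))$,
$$U(x\mid L)=\mathbb E[s(x,a)\pi_L(a)],\qquad F(x\mid L)=\theta\,\mathbb E\,s(x,a)+U(x\mid L).$$

**Definition 2 (xMMR game).** With $\min\emptyset=1$ and $N(x\mid L)=\min_{z\in L}\mathbb E(s(x,a)-s(z,a))^2$,
$$U(x\mid L)=\mathbb E\Big[s(x,a)\min_{z\in L}(s(x,a)-s(z,a))^2\Big],\qquad F(x\mid L)=\theta\,\mathbb E\,s(x,a)+N(x\mid L).$$
We call $\min_{z\in L}|s(x,a)-s(z,a)|$ the *gap* of $x$ at $a$.

In both games, $U(x\mid L)$ does not depend on the order of $L$ and cannot increase when documents are added to $L$. For the empty list, the unique score maximizer is $0$, and it earns at least $3/4$.

## 4 Instability in Competitive Search

Each of $n$ publishers chooses one document in $X$. As in [10], strategies are pure.

**Definition 3 (Instability).** The *regret* of a profile is the supremum of the gains that one publisher can obtain by changing her document. The *instability* $\varepsilon_n(P,\lambda)$ is the infimum of the regret over all profiles. The *worst-case instability* $\varepsilon_n^*(\lambda)$ is the supremum of $\varepsilon_n(P,\lambda)$ over all $k$ and $P$.

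Asymptotic notation refers to $n\to\infty$. Constants depend only on $\lambda$, except in Theorem 1, where they also depend on $P$. Two simple facts are used throughout.

**Observation 1 (Overtaking).** Let $L$ be the top $j-1$ documents of a profile. Suppose that a publisher at position $j$ or below switches to a document $x$ that, given $L$, beats every other document at position $j$ or below. Then she earns at least $U(x\mid L)$.

*Proof.* She is selected by step $j$, and the selections before hers are unchanged. ∎

**Observation 2 (Total utility).** Under xQuAD, the documents below a list $L$ earn at most $M(L):=\mathbb E\,\pi_L(a)$ in total. Under xMMR, the documents of any list other than its first earn less than $2$ in total.

*Proof.* Under xQuAD, $U(x\mid L)=M(L)-M(L,x)$, and the sum telescopes. Under xMMR, fix $a$. If $i$ of the documents have gap at least $g$, their similarities and that of the first document are $i+1$ points of $[0,1]$ at mutual distance at least $g$. So the $i$-th largest gap is at most $1/i$, and $\sum_i i^{-2}<2$. ∎

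## 5 Instability Analysis

Let $R$ be the largest distance from the mean of $P$ to a point of its support. Table 1 collects the results.

**Table 1: Summary of the results.**

| Ranking | Aspect distribution | $\lambda$ | Instability | Result |
|---|---|---|---|---|
| xQuAD | Fixed, $R>0$ | Any | $O(R^{4n/3})$ | Theorem 1 |
| xQuAD | Fixed, $R>0$, farthest aspect unique and of positive probability | Any | $\Theta(R^{4n/3})$ | Theorem 1 |
| xQuAD | Worst case | Any | $\Theta(n^{-2})$ | Theorem 2 |
| xMMR | Worst case | $\ge0.7$ | $\Theta(n^{-1})$ | Theorems 3, 4 |
| xMMR | Worst case | Any | $\Omega(n^{-1})$ | Theorem 4 |
| xMMR | Worst case | $\le0.01$ | $\Theta(1)$ | Theorem 5 |

### 5.1 Instability under xQuAD

If $R=0$, the profile in which everyone publishes $0$ is an equilibrium. So assume $R>0$, and put $\gamma=R^2$. With $b(L)=\mathbb E[\pi_L(a)\,a]$,
$$U(x\mid L)=U(0\mid L)+2\langle b(L),x\rangle-M(L)|x|^2. \tag{1}$$
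Hence the ranker selects the remaining document closest to the point
$$y(L)=\frac{b(L)}{\theta+M(L)}\in X,\qquad\text{where}\quad |y(L)|\le \frac{R\,M(L)}{\theta+M(L)}. \tag{2}$$
Also, $U(\cdot\mid L)$ is $2M(L)$-Lipschitz on $X$.

Define the *canonical sequence* by $L_j=(y_1,\dots,y_{j-1})$ and $y_j=y(L_j)$. In particular, $y_1=0$. Write $M_j=M(L_j)$ and $v_j=U(y_j\mid L_j)=M_j-M_{j+1}$. Since $y_j$ maximizes the score and $0$ maximizes relevance,
$$v_j\ge U(0\mid L_j)\ge(1-\gamma)M_j. \tag{3}$$
If $a^*$ is a support point of norm $R$, then $1\ge\mathbb E|a-a^*|^2=M_2+\gamma$. Thus $\gamma<1$, and (3) gives
$$M_j\le\gamma^{j-1},\qquad M_{j+1}\le(1-\gamma)\gamma^{j-1}\le 1/j. \tag{4}$$

Call a profile *$J$-canonical* if $y_1,\dots,y_J$ are assigned to publishers $1,\dots,J$ in decreasing order of $v_j$, with ties going to the smaller $j$. These $J$ publishers are the *holders*. The other documents are arbitrary.

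**Lemma 1.** In a $J$-canonical profile, the holder of $y_j$ has position $j$. Suppose that one publisher deviates and the others still publish $y_1,\dots,y_H$, counted with multiplicity, where $H\le J$. Then she either gains nothing or is ranked below the list $L_{H+1}$.

*Proof.* By (2), any profile containing $y_1,\dots,y_H$ ranks them first, in this order. Equal documents are selected in order of index. If $y_j=y_l$ with $j<l$, then $v_j\ge v_l$, so the holder of $y_j$ has the lower index. This proves the first claim.

If the deviator takes a position $l\le H$, she publishes $y_l$ and earns $v_l$. Suppose that she was not a holder, or held some $y_j$ with $v_j<v_l$. Then the holders of all $y_i$ with $i\le l$ and $y_i=y_l$ have lower indices than hers. They fill all those positions, a contradiction. So she earned at least $v_l$ before. ∎

The holder of $y_j$ would like to move toward the uncovered aspects. Without a copy behind her, she can move a distance of about $\gamma^j$ and gain about $\gamma^{2j}$. A publisher who copies gives up the first free position, which is worth about $\gamma^J$. These incentives balance when the first $J/2$ documents are copied, that is, when $J=2n/3$.

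**Theorem 1.** Fix $\lambda\in(0,1)$ and $P$ with $R>0$. Under xQuAD, $\varepsilon_n(P,\lambda)=O(R^{4n/3})$. If exactly one support point is at distance $R$ from the mean, and it has positive probability, then
$$\varepsilon_n(P,\lambda)=\Theta(R^{4n/3}).$$

*Proof.* Let $G=\lfloor n/3\rfloor$.

*Part 1: upper bound.* Let $J=n-G$. Take the $J$-canonical profile in which the remaining publishers copy $y_1,\dots,y_G$. A copier, or a holder of $y_j$ with $j\le G$, gains at most $M_{J+1}\le\gamma^J$, by Lemma 1 with $H=J$.

Let the holder of $y_j$, with $j>G$, switch to $x$. By Lemma 1 we may assume that the top $j-1$ positions are unchanged. Let $L$ be the list above her. If it includes all the other holders, then by (2) and (4) she earns at most
$$\prod_{l\le J,\ l\ne j}(R+|y_l|)^2\le\gamma^{J-1}\exp\Big(\frac{2}{\theta(1-\gamma)}\Big).$$
Otherwise she is preferred to some $y_l$ with $l>j$, so $|x-y(L)|\le|y_l-y(L)|$. The points $y(L)$, $y_l$ and $y_j$ all have norm at most $M_j/\theta$. Hence $|x-y_j|\le4M_j/\theta$, and her gain is at most
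$$U(x\mid L_j)-U(y_j\mid L_j)\le 8M_j^2/\theta\le8\gamma^{2G}/\theta.$$
All three bounds are $O(\gamma^{2n/3})$.

*Part 2: lower bound.* Let $a^*$ be the farthest aspect. By (2) and (4), $|y_j|<R$ and $\sum_j|y_j|<\infty$. So the functions $\pi_{L_j}/\gamma^j$ are uniformly bounded on the support, tend to a positive limit at $a^*$, and tend to zero on the rest of the support. By dominated convergence, for some $\kappa>0$,
$$M_j/\gamma^j\to\kappa,\qquad m_j:=b(L_j)/M_j\to a^*,\qquad y_j/\gamma^j\to\kappa a^*/\theta.$$
We can therefore fix $j_0$ and $\eta\in(0,R/2)$ such that the balls $B_j$ of radius $\eta\gamma^j$ around $y_j$, for $j\ge j_0$, are pairwise disjoint, and $|m_j-y_j|\ge R/2$ for these $j$.

Take any profile, with $n$ large. Let $J$ be the length of the longest prefix of its ranking that follows the canonical sequence.

Suppose that $J<n-G+j_0$. Nobody below position $J$ publishes $y_{J+1}$. By Observation 2, one of these publishers earns at most $M_{J+1}/(G-j_0)$. By Observation 1 and (3), switching to $y_{J+1}$ earns her at least $(1-\gamma)M_{J+1}$. Her gain is $\Omega(\gamma^{n-G})$.

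Suppose instead that $J\ge n-G+j_0$. At most $G-j_0$ documents lie below position $J$, so some ball $B_j$ with $j_0\le j\le G$ contains none of them. It also contains none of $y_{j+1},\dots,y_J$. The publisher at position $j$ can thus move a distance $\eta\gamma^j/2$ toward $m_j$ without losing rank. By (1), $U(x\mid L_j)$ is a constant minus $M_j|x-m_j|^2$. She therefore gains at least $M_jR\eta\gamma^j/4=\Omega(\gamma^{2G})$. ∎

For example, Observation 1 of [10] uses the aspects $0$ and $1$ with probabilities $3/4$ and $1/4$. For every $\lambda$, this distribution has instability $\Theta((3/4)^{4n/3})$. In particular, it has no exact equilibrium for any large $n$.

The exponential decay is slow when a rare aspect is very far from the mean. The next theorem gives the exact order of the worst case.

**Theorem 2.** For every $\lambda\in(0,1)$, the worst-case instability of xQuAD is $\Theta(n^{-2})$. The lower bound holds with $k=2$ and three aspects, whose probabilities depend on $n$.

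In the lower bound, position 2 needs a near copy. By the time that copy is ranked, the uncovered aspects lie in a different direction, so its publisher prefers to move. The proof is in Appendix A.1.

### 5.2 Instability under xMMR

When relevance has enough weight, every document other than the mean can be overtaken by an arbitrarily small edit.

**Lemma 2.** Let $\lambda\ge0.7$, let $L$ contain $0$, and let $x\ne0$. Under xMMR, $F(tx\mid L)>F(x\mid L)$ for all $t<1$ sufficiently close to $1$.

The proof is a derivative estimate and appears in Appendix A.2.

**Theorem 3.** For $\lambda\ge0.7$, every $P$ and every $n\ge3$, the xMMR game has a profile with regret at most $4/(n-2)$.

*Proof.* Let $\varepsilon=4/(n-2)$ and $z_1=0$. For $t\ge2$, put $Z_t=\{z_1,\dots,z_{t-1}\}$, and let $z_t$ maximize $F(\cdot\mid Z_t)$ over the compact set
$$S_t=\{x:U(x\mid Z_t)\ge\varepsilon\}.$$
Stop when this set is empty. The sets $S_t$ are decreasing. By Observation 2, we obtain $T\le1+2/\varepsilon=n/2$ distinct documents. Assign $z_t$ to publishers $2t-1$ and $2t$, and assign $z_T$ to all remaining publishers.

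Let one publisher switch to $x$. Every $z_t$ is still published. Scores and utilities depend only on the set of documents above. Given $Z_t$, no $z_l$ with $l>t$ beats $z_t$, because its score is no larger and its publishers have higher indices. So the set above the deviator is empty or equals some $Z_t$.

If it is empty, she is publisher 1 and $x=0$, so she gains nothing. If it is $Z_{T+1}$, she earns less than $\varepsilon$. Otherwise $F(x\mid Z_t)\ge F(z_t\mid Z_t)$. If she earned more than $\varepsilon$, then $x\ne0$, and Lemma 2 would give a point of $S_t$ with a higher score than $z_t$. So she earns at most $\varepsilon$. ∎

The rate $1/n$ cannot be improved for any $\lambda$.

**Theorem 4.** For every $\lambda\in(0,1)$, the worst-case instability of xMMR is $\Omega(1/n)$. The bound holds for uniform distributions on $2k$ aspects in dimension $k=\Theta(n)$.

The aspects form many separate niches. In some niche we find two publishers such that the lower-ranked one can imitate the higher-ranked one and match her utility. The higher-ranked one can also imitate the lower-ranked one, and she earns $\Omega(1/k)$ more than that publisher did, because her own old document disappears. The proof, in Appendix A.3, must also control how the ranking changes when she moves.

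Finally, Theorem 3 fails for small $\lambda$.

**Theorem 5.** There is a uniform distribution $P$ on two aspects in $[0,1]^5$ such that, under xMMR,
$$\varepsilon_n(P,\lambda)\ge10^{-6}\qquad\text{for all }\lambda\in(0,0.01]\text{ and all }n\ge10^8.$$

Two documents $A$ and $B$ tie for position 2. Only a copy that wins the tie against $B$ can restrain the publisher of $A$, but the publisher of such a copy would rather publish $B$. Without that copy, the publisher of $A$ profits by leaving position 2 to $B$ and taking position 3. Appendix B gives the proof. We have not optimized the constants. The distribution is symmetric in the sense of [10], so by Theorem 1 of that paper its xQuAD game has an exact equilibrium for every $n$.

## 6 Conclusions and Future Work

Both xQuAD and xMMR can fail to have an equilibrium, but in large games they fail by different amounts. The worst-case instability of xQuAD is of order $n^{-2}$, which is negligible compared with the average utility. That of xMMR is at least of the order of the average utility, and is constant when $\lambda\le0.01$.

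For xMMR with $0.01<\lambda<0.7$, including $\lambda=1/2$, we prove only the lower bound $\Omega(1/n)$. Its worst case in a fixed dimension is also open for large $\lambda$. Our constructions use lexicographic tie-breaking, and the rates may differ under random tie-breaking. We also do not know whether learning dynamics reach the low-regret profiles constructed here.

## References

1. U. Bhaskar and S. Pyne. Nearly tight bounds on approximate equilibria in spatial competition on the line. arXiv:2405.04696, 2024.
2. B. C. Eaton and R. G. Lipsey. The principle of minimum differentiation reconsidered. *Review of Economic Studies*, 1975.
3. G. Fournier. General distribution of consumers in pure Hotelling games. arXiv:1602.04851, 2016.
4. R. Frongillo, M. Hsu, M. Monroe and A. Thilagar. Equilibria in large position-optimization games. arXiv:2602.15225, 2026.
5. H. Hotelling. Stability in competition. *Economic Journal*, 1929.
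6. K. J. Horadam. *Hadamard Matrices and Their Applications*. Princeton University Press, 2007.
7. O. Kurland and M. Tennenholtz. Competitive search. *SIGIR*, 2022.
8. T. Mordo, I. Reinman, M. Tennenholtz and O. Kurland. Ameliorating the herding effect driven by search engines using diversity-based ranking. *ICTIR*, 2025.
9. H. Nachimovsky and M. Tennenholtz. On the power of strategic corpus enrichment in content creation games. *AAAI*, 2025.
10. I. Reinman, O. Madmon, M. Tennenholtz and O. Kurland. Stability in competitive search with results diversification. *ICTIR*, 2026. arXiv:2606.10053.
11. R. L. T. Santos, J. Peng, C. Macdonald and I. Ounis. Explicit search result diversification through sub-queries. *ECIR*, 2010.
12. R. L. T. Santos, C. Macdonald and I. Ounis. On the role of novelty for search result diversification. *Information Retrieval*, 2012.

## A Omitted Proofs

### A.1 Theorem 2

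*Part 1: upper bound.* Let $J=\lfloor n/3\rfloor$, $L=L_{J+1}$ and $\mu=M_{J+1}$. Then $\mu\le1/J$ by (4), and $\mu>0$ because every $|y_j|<R$. By (3), $U(0\mid L)\le v_j$ for every $j\le J$. Summing over $h<j\le J$, where $h=\lfloor J/2\rfloor$, gives
$$(J-h)\,U(0\mid L)\le M_{h+1}\le1/h.$$
Hence $\varepsilon:=U(0\mid L)+6\mu/n$ is $O(n^{-2})$, uniformly in $P$.

For as long as possible, choose $z_t$ of minimum norm subject to $U(z_t\mid L,z_1,\dots,z_{t-1})\ge\varepsilon$. By Observation 2, this stops after $T\le\mu/\varepsilon\le n/6$ steps. Take a $J$-canonical profile with one additional copy of each of $y_1,\dots,y_J$ and two copies of each $z_t$. This uses $2J+2T\le n$ publishers. The rest publish $0$.

Suppose that a publisher gains by switching to $x$. By Lemma 1, the list $L'$ above her begins with $L$, and $z_1,\dots,z_T$ are all available after $L$. Let $x'$ be obtained by moving $x$ a distance $\min\{|x|,3\mu/\theta\}$ toward $0$. We claim that $U(x'\mid L')<\varepsilon$.

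This is clear if $x'=0$. Otherwise, let $t$ be the first index with $|z_t|>|x'|$, or $T+1$ if there is none. By the selection rule,
$$U(x'\mid L,z_1,\dots,z_{t-1})<\varepsilon.$$
After $L$, every point (2) has norm at most $\mu/\theta$, so it is strictly closer to each of $z_1,\dots,z_{t-1}$ than to $x$. These documents therefore precede $x$, which proves the claim.

By the Lipschitz bound, $U(x\mid L')\le\varepsilon+6\mu^2/\theta=O(n^{-2})$.

*Part 2: lower bound.* Let $p=1/n$, $f=(1,1)$ and $g=(1,0)$. Give the aspects $(0,0)$, $f$ and $g$ the probabilities $1-2p$, $p$ and $p$. Translating the mean to $0$ moves each aspect by $O(p)$.

For a list $L$ containing $0$, let $\alpha$ and $\beta$ be the values of $\pi_L$ at the two rare aspects, and put $h=\alpha f+\beta g$. The value of $\pi_L$ at the common aspect is $O(p^2)$. So, uniformly in $L$,
$$M(L)=O(p),\qquad b(L)=ph+O(p^2),\qquad y(L)=ph/\theta+O(p^2).$$
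By (1), for documents $x,x'$ of norm $O(p)$,
$$U(x'\mid L)-U(x\mid L)=2p\langle h,x'-x\rangle+O(p^3). \tag{5}$$
A move of length $O(p)$ from such a document, in a direction with nonnegative coordinates, stays in $X$.

Suppose that there are profiles with regret $o(p^2)$ along a sequence of values of $n$. Their first document is $0$, since otherwise a publisher earning at most $1/n$ could earn $3/4$. Their second document is
$$y_2=p(f+g/2)/\theta+O(p^2).$$
Indeed, some publisher below position 1 earns at most $M_2/(n-1)=O(p^2)$, whereas $v_2\ge U(0\mid L_2)\ge p/4-O(p^2)$.

Let $z$ be the document below position 2 that is closest to $y_2$. Then $|z-y_2|=o(p)$. Otherwise, along a subsequence, the publisher of $y_2$ could move a distance $\Theta(p)$ in direction $f$ without losing rank. By (5) she would gain $\Omega(p^2)$.

Now let $L$ be the list above $z$. Its documents were all preferred to $z$, so by (2) they have norm $O(p)$. There are at least two of them and at most $1/p$. Therefore
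$$\alpha\ge(1-O(p))^{1/p}=\Omega(1),\qquad \beta/\alpha\le(1/2+O(p))^2\le1/3.$$
Put $q=f+g/2-h$, so that $z-y(L)=pq/\theta+o(p)$. The determinant $\det(h,q)=(\alpha/2-\beta)\det(f,g)$ is bounded away from zero, and $h$ and $q$ are bounded. Hence $|h||q|-\langle h,q\rangle=\Omega(1)$.

Let the publisher of $z$ switch to
$$z'=y(L)+(1-p)\,|z-y(L)|\,h/|h|.$$
This document is strictly closer to $y(L)$ than $z$ is. By Observation 1 and (5), she gains at least
$$\frac{2p^2}{\theta}\big(|h||q|-\langle h,q\rangle-o(1)\big)=\Omega(p^2),$$
a contradiction. ∎

### A.2 Lemma 2

Let $r=|x|$, $Z=\langle a,x\rangle/r$ and $V=\mathbb EZ^2$. Let $\beta$ be the maximum of $\langle\cdot,x\rangle/r$ on $X$. Then $r\le\beta\le1$ and $Z\in[\beta-1,\beta]$. Since $\mathbb EZ=0$, the inequality $\mathbb E[(\beta-Z)(Z-\beta+1)]\ge0$ gives $V\le\beta(1-\beta)$. Consequently,
$$r^2+V\le1,\qquad r^2+4V\le4\beta-3\beta^2\le4/3.$$

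Put $\delta_t=s(tx,a)-s(0,a)=2trZ-t^2r^2$, and let $\delta'_t$ be its derivative in $t$. In the norm of $L^2(P)$,
$$\|\delta_1\|\,\|\delta_1'\|=2r^2\sqrt{(r^2+4V)(r^2+V)}\le4r^2/\sqrt3.$$
The quantity $\sqrt{N(x\mid L)}$ is the $L^2(P)$ distance from $s(x,\cdot)$ to a finite set. It is at most $\|\delta_1\|$ because $0\in L$. Thus
$$N(tx\mid L)\ge N(x\mid L)-2\|\delta_1\|\,\|\delta_t-\delta_1\|.$$
The relevance term increases by $\theta r^2(1-t^2)$, so
$$F(tx\mid L)-F(x\mid L)\ge2r^2(1-t)\big(\theta-4/\sqrt3\big)-O((1-t)^2).$$
Finally, $\theta\ge7/3>4/\sqrt3$. ∎

### A.3 Theorem 4

Fix the constants
$$w=\min\{\theta/4,1/8\},\qquad W=w^2/64,\qquad K=\lceil16/W^2\rceil.$$
For large $n$, let $k$ be the power of two with $Kk\le n<2Kk$. Center the cube at $0$. The rows $h_1,\dots,h_k\in\{\pm1\}^k$ of a Hadamard matrix are orthonormal in our scaling. Let $P$ be uniform on the $2k$ vertices $\pm h_i/2$. Then $s(x,\pm h_i/2)=3/4-|x|^2\pm\langle x,h_i\rangle$. For nonempty $L$, up to an additive constant,
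$$F(x\mid L)=-\theta|x|^2+\min_{z\in L}\Big[(|x|^2-|z|^2)^2+\frac{|x-z|^2}{k}\Big]. \tag{6}$$

Consider a profile with regret $\varepsilon\le1/(Kk)$. We show that $\varepsilon=\Omega(1/k)$. Write $x_j$ and $u_j$ for the document and the utility at position $j$.

*Part 1: the order of the documents.* Every document has $|x|^2\le1/4$. Call $x$ *outer* if $|x|^2\ge1/4-w$, and *near* an aspect $a$ if $|x-a|\le w/2$. A document is near at most one aspect. If it is near one, then $|x|^2\ge1/4-w/2\ge3/16$.

Put $\tau=2/(\theta k)$. Whenever $L$ contains an outer document, the following hold for large $k$.

- **(a)** If $x$ and $z$ are outer and $|z|^2>|x|^2+\tau$, then $x$ has the higher score.
- **(b)** If $x$ is not outer and $z$ is near an aspect, then $x$ has the higher score.

To see this, let $\Delta(r)=\min_{y\in L}\big|r-|y|^2\big|$. The minimum in (6) lies between $\Delta(|x|^2)^2$ and $\Delta(|x|^2)^2+1/k$. On $[1/4-w,1/4]$ we have $\Delta\le w$, so $\Delta^2$ is Lipschitz there with constant $2w\le\theta/2$. The score difference thus exceeds $\theta\tau/2-1/k=0$ in (a), and exceeds $\theta w/2-w^2-1/k>0$ in (b).

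*Part 2: choosing a niche.* By Observation 2, some publisher $i_0$ earns at most $2/(n-1)\le3/(Kk)$. Mark the following documents, where they exist:

- the first outer document in the ranking;
- the first outer document in the ranking computed without $i_0$;
- all documents earning more than $k^{-1/2}$.

At most $3\sqrt k+2$ documents are marked. Fewer than $k$ aspects have more than $2K$ documents near them. So some aspect $a$ has at most $2K$ documents near it, none of them marked. Put $D(x)=|x-a|^2=1-s(x,a)$ and $D_j=D(x_j)$. Being near $a$ means $D\le16W$.

Let $i_0$ switch to a point $x$ of the segment from $0$ to $a$ with $D(x)\in\{0,4W\}$. She then earns at most $4/(Kk)$. The aspect $a$ has probability $1/(2k)$ and $s(x,a)\ge1/2$, so her gap at $a$ is at most $4/\sqrt K\le W$.

Taking $D(x)=0$ shows that the profile contains a document $z'$ with $D(z')\le W$. Taking $D(x)=4W$ gives a document $z$ with $D(z)\le5W$ that is selected before $x$. Since $z$ is unmarked, an outer document precedes it in that ranking. By (a), $|z|^2\le(1/2-w/4)^2+\tau$.

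Let $t$ be the position of $z$ in the original ranking. Every document near $a$ comes after the first outer document. By (a), each such document at a position $j\le t$ satisfies $|x_j|^2\le(1/2-w/4)^2+2\tau$, and so
$$D_j\ge(1/2-|x_j|)^2\ge4W-o(1).$$
In particular, $z'$ is ranked below $z$, and $D(z')<D_j$ for all $j\le t$.

*Part 3: choosing two publishers.* As $j$ goes from $0$ to $t$, the quantity $\min\{16W,D_1,\dots,D_j\}$ falls from $16W$ to at most $5W$, in at most $2K$ drops. Fix $j\le t$ at which it drops by at least $W/K$.

Consider the $2K$ disjoint intervals $(D_j+\sigma/4,\,D_j+\sigma]$, where $\sigma=4^{-i}W/K$ and $0\le i<2K$. They lie in $[0,16W]$, and at most $2K-1$ documents other than $x_j$ are near $a$. Fix a $\sigma$ whose interval contains none of $D_1,\dots,D_n$.

Let $l$ be the first position after $j$ with $y:=D_l-D_j\le\sigma/4$. It exists because of $z'$, and $x_l$ is near $a$. Every document above position $l$, other than $x_j$, has $D\ge D_j+\sigma$. Deleting $x_j$ therefore raises the squared gap of $x_l$ at $a$ by at least $(\sigma-y)^2-y^2\ge\sigma^2/2$. No other gap decreases, so
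$$U\big(x_l\mid (x_i)_{i<l,\ i\ne j}\big)\ge u_l+\frac{\sigma^2}{8k}. \tag{7}$$

*Part 4: imitation.* We claim that, for $(p,q)=(j,l)$ and for $(p,q)=(l,j)$,
$$\bar U:=U\big(x_q\mid(x_i)_{i<q,\ i\ne p}\big)\le u_p+\varepsilon+o(1/k). \tag{8}$$
Let the publisher at position $p$ switch to the outer document $x'=(1-\eta)x_q$, where $\eta=12\tau$. Then $|x'|^2<|x_q|^2-2\tau$. By (b) and (a), all documents originally at position $q$ or below are outer and have squared norm at least $|x_q|^2-\tau$.

Unless she is selected earlier, the new ranking agrees with the old one through its first outer document, which is above both $p$ and $q$. From then on, (a) shows that $x'$ beats every document originally at position $q$ or below. So her predecessors are among $(x_i)_{i<q,\ i\ne p}$.

At any aspect, concavity gives $s(x',\cdot)\ge(1-\eta)s(x_q,\cdot)$. The similarity changes by at most $2|x'-x_q|\le\eta$, so a squared gap $g^2$ becomes at least $g^2-2\eta g$. By the Cauchy–Schwarz inequality,
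$$u_p+\varepsilon\ge(1-\eta)\big(\bar U-2\eta\sqrt{\bar U}\big)\ge \bar U-3\eta\sqrt{\bar U}.$$
Since $u_p\le k^{-1/2}$ and $\eta=O(1/k)$, this first gives $\bar U=o(1)$, and then (8).

Combining (7) with the two cases of (8),
$$u_l+\frac{\sigma^2}{8k}\le u_j+\varepsilon+o(1/k)\le u_l+2\varepsilon+o(1/k).$$
As $\sigma\ge4^{-2K}W/K$, we obtain $\varepsilon=\Omega(1/k)=\Omega(1/n)$. ∎

## B Example

We prove Theorem 5, working in the original coordinates of $[0,1]^5$. Let $\xi=1-\sqrt{0.9925}$, and let $P$ be uniform on
$$(\xi,\xi,1,1,1)\quad\text{and}\quad(\xi,\xi,0,0,0).$$
Its mean is $c=(\xi,\xi,\frac12,\frac12,\frac12)$. Throughout, $\theta\le1/99$.

**A planar description.** Represent a document $x$ by
$$r=|x-c|^2,\qquad \ell=(x_3+x_4+x_5-3/2)/5.$$
Its two similarities are $0.85-r+\ell$ and $0.85-r-\ell$, so documents with the same $(r,\ell)$ are interchangeable. For nonempty $L$, the score is a constant, minus $\theta r$, plus the squared Euclidean distance in the plane from $(r,\ell)$ to $L$.

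All documents lie in $[0,m]\times[-b,b]$, where $m=0.547$ and $b=0.3$. Every point $(r,\pm b)$ with $0.15\le r\le m$ is attained. Put $u=m-r$ and $v=b-\ell$. Since $1-x_i\le5v$ for $i=3,4,5$,
$$u\ge\frac15\sum_{i=3}^5x_i(1-x_i)\ge v(1-5v). \tag{9}$$

Let $d=(m^2-3b^2)/(2m)=0.02669\ldots$, and define
$$O=(0,0),\quad A=(m,-b),\quad B=(m,b),\quad C=(m-d,b),\quad C'=(m-d,-b).$$
The game is symmetric under $\ell\mapsto-\ell$.

**The top positions.** Given $(O)$, the score is $r^2-\theta r+\ell^2$ up to a constant. Its only maximizers are $A$ and $B$. Given $(O,A)$, the score is at most
$$-\theta r+\min\{r^2+b^2,\ (m-r)^2+4b^2\},$$
with equality when $\ell=b$. The two terms of the minimum cross at $r=m-d$, and this is the unique maximizer of the displayed expression. At $r=m-d$, taking $\ell<b$ strictly reduces the distance to $A$. So $C$ is the unique score maximizer given $(O,A)$. By symmetry, $C'$ is the unique maximizer given $(O,B)$.

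The corresponding utilities are
$$U(A\mid O)=U(B\mid O)=\tfrac12\big(0.003\cdot0.847^2+0.603\cdot0.247^2\big)\in(0.0194,\,0.0195),$$
$$U(C\mid O,A)=U(C'\mid O,B)=\tfrac12\big((0.603+d)(0.247-d)^2+(0.003+d)(0.6-d)^2\big)>0.0201.$$

**The value of $B$.** We claim that if a ranking begins with $O,A,C$ and the profile contains $B$, then the first copy of $B$ earns at least
$$\beta:=\tfrac12\cdot0.003\,d^2>1.06\cdot10^{-6}.$$

Suppose that the current list contains $C$ and no point at distance less than $d$ from $B$. Let $z$ be a document at distance $e=\sqrt{u^2+v^2}\in(0,d)$ from $B$. Then $v<0.03$, so (9) gives $u\ge0.85v$ and hence $e\le1.55u$. Using the distance from $z$ to $C$, the score of $z$ minus that of $B$ is at most
$$\theta u+(d-u)^2+v^2-d^2=e^2-u(2d-\theta)<u(\theta-0.45d)<0.$$
By induction, every document above the first copy of $B$ is at distance at least $d$ from $B$. Its second similarity is then $0.003+u+v\ge0.003+d$, whereas that of $B$ is $0.003$. This proves the claim.

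**No profile has small regret.** Suppose that a profile has regret at most $10^{-6}$ and that $n\ge10^8$. By Observation 2, some publisher $i_0$ below position 3 earns at most $2/(n-3)<\beta-10^{-6}$. Applying Observation 1 to her shows that each of the top three documents maximizes the score over all of $X$ at its position. By symmetry, we may assume that they are $O,A,C$. Let $i$ be the publisher at position 2.

- *Someone publishes $B$.* Otherwise, let $i_0$ switch to $B$. Either she takes position 2, or the ranking still begins with $O,A,C$. In both cases she earns at least $\beta$.

- *Among the publishers of $A$ or $B$ other than $i$, the one with the lowest index publishes $B$.* Her index exceeds $i$, since $i$ won position 2. If she published $A$, she would earn $0$. Switching to $B$ would leave the top three positions unchanged and make hers the first copy of $B$, earning at least $\beta$.

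- *No publisher of $C'$ has an index below $i$.* Such a publisher is ranked below $A$, so her gaps are at most $d$ and she earns at most $d^2<0.001$. By switching to $A$, she would take position 2 and earn more than $0.0194$.

Now let $i$ switch to $C'$. By the first two items, position 2 goes to $B$. By the third, position 3 goes to $i$. Her utility rises from less than $0.0195$ to more than $0.0201$, a contradiction. ∎
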